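# Auxiliary Noise and the Guaranteed Efficiency of Coherent Quantum Filters for Linear Quantum Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the performance of the classical Kalman filter can be guaranteed in the coherent quantum filtering (CQF) problem of Vladimirov and Petersen. The plant and the filter are stable, time-invariant, physically realizable linear quantum systems, and the plant output has a nonsingular commutation matrix. The filter has $r/2$ output channels and $k$ auxiliary vacuum channels, in addition to those which feed through to its output. Its efficiency is the reduction in mean square error which it achieves, divided by that of the Kalman filter. We prove that the best efficiency, in the worst case over plants and weight matrices, is exactly $\min(k/r,1/2)$. Filters of twice the plant order approach or exceed this value for every plant, and explicit plants with ill-conditioned weights show that no filter order improves it. We also prove that $r/2$ auxiliary channels suffice for the optimal cost at every fixed order. With one channel fewer, the cost can be larger by an arbitrary factor at all orders, even when the filter output has the identity weight. Finally, the spectral condition under which the CQF stationarity equations were solved for the filter matrices forces the auxiliary gain to vanish, so that the stationary points which satisfy it have zero guaranteed efficiency.

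## I. Introduction

A classical estimator gains nothing from noise which is independent of the data. A quantum device has to preserve commutation relations, and this can make such noise indispensable. Thus, a linear amplifier needs an idler field [4], and a joint measurement of two conjugate observables needs an ancillary system [5]. For linear quantum stochastic systems, this requirement takes the form of the physical realizability (PR) conditions [2], [3]. The number of vacuum fields available to a quantum filter is therefore a resource, along with its order.

Vladimirov and Petersen [1] formulated the coherent quantum filtering (CQF) problem, in which a PR filter is driven by the output of a PR plant and minimizes a steady-state mean square error. They observed that the filter must take in noise in order to produce a signal. With all dimensions fixed, they derived stationarity equations and solved them for the filter matrices under a spectral condition $\mathbf r(N)<1$ on a normalized Lagrange multiplier. Without the PR constraints, these equations give the Kalman filter. This leaves open how much of the Kalman performance survives the constraints, and how much noise the filter should be given.

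Later work on CQF includes optimality conditions with respect to nonlinear perturbations [8], and related frequency-domain problems arise in coherent equalization [9]. The closest results concern noise counting. James, Nurdin and Petersen [2] showed that added vacuum noise makes any strictly proper linear system PR. Vuglar and Petersen [6] found the least number of additional noises for a given state-space realization. It is the rank of a matrix whose size is the order of the system. They also gave a Riccati condition under which a transfer function needs no additional noise. Vuglar and Amini [7] applied these constructions to the Kalman filter and found numerically that fewer noises need not give a better observer. These works do not bound the resulting loss relative to the Kalman filter.

The present paper answers both questions for stable time-invariant linear filters with $r/2$ output channels and $k$ auxiliary channels. The plant is assumed to be stable, with a nonsingular output commutation matrix. The main result (Theorems 2 and 3) is

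$$
\inf_{\text{plant, weights}}\ \ \sup_{\text{PR filters of any order}}\ 
\frac{\text{error reduction by the PR filter}}{\text{error reduction by the Kalman filter}}
=\min\Big(\frac kr,\ \frac12\Big).
\tag{1}
$$

Each of the first $r/2$ auxiliary channels thus adds exactly $1/r$ to the guarantee. Further channels never improve the optimal cost, for any plant or order (Theorem 1), whereas a shortage of one channel can cost an arbitrarily large factor (Theorem 4). The condition $\mathbf r(N)<1$ confines the filter to the case $k=0$ (Theorem 5).

The number $1/2$ in (1) is a dynamic counterpart of the 3 dB limit of [4], [5]. A similar factor separates the Holevo and Helstrom bounds in static estimation; see [17]. The proofs borrow four ideas: cancellation of commutators by a conjugate system [10], the image band of heterodyne detection [11], low-rank solutions of dissipation inequalities [13], [14], and estimation of eigenvalue sums along a flag of subspaces [16].

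## II. Physically Realizable Plant and Filter

We use the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and the matrices

$$
\mathbf J_\mu:=\begin{bmatrix}0&I_\mu\\-I_\mu&0\end{bmatrix},\qquad
u_\mu:=\begin{bmatrix}I_\mu\\-iI_\mu\end{bmatrix}.
$$

They satisfy $u_\mu u_\mu^*=I+i\mathbf J_\mu$ and $\mathbf J_\mu u_\mu=-iu_\mu$. A *channel* is a conjugate pair of field quadratures, so that $\mu$ vacuum channels have the Ito matrix $I+i\mathbf J_\mu$. Every real orthogonal antisymmetric matrix of order $2\mu$ is orthogonally similar to $\mathbf J_\mu$ and can be used in its place.

As in [1], the plant has $n$ variables $x$ with $[x,x^{\mathrm T}]=2i\Theta_1$, $\det\Theta_1\ne0$, and a $p$-dimensional output $y$:

$$
\mathrm dx=Ax\,\mathrm dt+B\,\mathrm dw,\qquad \mathrm dy=Cx\,\mathrm dt+D\,\mathrm dw .
\tag{2}
$$

Here, $w$ is an $m_1$-dimensional vacuum noise with Ito matrix $I+iJ_1$, the matrices are real, $A$ is Hurwitz, $DD^{\mathrm T}=I_p$, and

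$$
A\Theta_1+\Theta_1A^{\mathrm T}+BJ_1B^{\mathrm T}=0,\qquad
\Theta_1C^{\mathrm T}+BJ_1D^{\mathrm T}=0 .
\tag{3}
$$

We assume throughout that $\Delta:=DJ_1D^{\mathrm T}$ is nonsingular. This holds whenever $y$ consists of whole channels.

The filter has an even number $q$ of variables $\xi$, with $[\xi,\xi^{\mathrm T}]=2i\Theta_2$, and an output $\eta$ of dimension $r=2h$:

$$
\mathrm d\xi=a\xi\,\mathrm dt+b\,\mathrm d\omega+e\,\mathrm dy,\qquad
\mathrm d\eta=c\xi\,\mathrm dt+d\,\mathrm d\omega .
\tag{4}
$$

Its vacuum noise $\omega$ is independent of $w$ and has Ito matrix $I+iJ_2$. It consists of $h$ feedthrough channels $\omega_0$ and $k\ge0$ *auxiliary* channels $\omega_1$, so that

$$
b=[\,b_0\ \ b_1\,],\qquad d=[\,I_r\ \ 0\,],\qquad J_2=\operatorname{diag}(J,\mathbf J_k),\qquad J:=\mathbf J_h .
$$

This is the standard choice of $d$ from [2], [3]. The noise dimension in the notation of [1] is $m_2=r+2k$. A *PR filter* has real matrices, with $a$ Hurwitz and $\Theta_2$ antisymmetric and nonsingular, such that

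$$
a\Theta_2+\Theta_2a^{\mathrm T}+e\Delta e^{\mathrm T}+bJ_2b^{\mathrm T}=0,
\tag{5}
$$

$$
\Theta_2c^{\mathrm T}+bJ_2d^{\mathrm T}=0 .
\tag{6}
$$

A linear change of $\xi$ turns $\Theta_2$ into any prescribed nonsingular antisymmetric matrix without affecting $c\xi$. We therefore treat $\Theta_2$ as a variable.

For a real frequency $\lambda$, let $R:=(i\lambda I-a)^{-1}$, $\Phi:=cRe$ and $\Upsilon:=cRb$. The PR conditions imply the known identity [12]

$$
\Phi\Delta\Phi^*+(d+\Upsilon)J_2(d+\Upsilon)^*=J .
\tag{7}
$$

Indeed, (5) gives $\Phi\Delta\Phi^*+\Upsilon J_2\Upsilon^*=c(R\Theta_2+\Theta_2R^*)c^{\mathrm T}$, and the cross terms cancel this by (6). The same computation for the plant, together with $\det\Delta\neq0$, shows that $D+C(i\lambda I-A)^{-1}B$ has full row rank for every $\lambda$.

## III. Efficiency Relative to the Kalman Filter

The *weights* are matrices $F\in\mathbb R^{s\times n}$ and $G\in\mathbb R^{s\times r}$, with $G$ of full column rank. The CQF cost [1] is half the steady-state mean square of $Fx-Gc\xi$:

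$$
\mathcal E=\tfrac12\operatorname{Tr}(\mathcal CP\mathcal C^{\mathrm T}),\qquad
\mathcal AP+P\mathcal A^{\mathrm T}+\mathcal B\mathcal B^{\mathrm T}=0,
\tag{8}
$$

where

$$
\mathcal A:=\begin{bmatrix}A&0\\eC&a\end{bmatrix},\qquad
\mathcal B:=\begin{bmatrix}B&0\\eD&b\end{bmatrix},\qquad
\mathcal C:=[\,F\ \ {-Gc}\,].
$$

Let $\mathcal E_{q,k}$ be the infimum of $\mathcal E$ over PR filters of order $q$ with $k$ auxiliary channels. Let $\mathcal E_0:=\frac12\operatorname{Tr}(FP_{11}F^{\mathrm T})$ be the cost of the zero estimate, where $P_{11}$ is the plant block of $P$.

The matrix $P$ is also the stationary covariance of the classical equations obtained from (2), (4) by taking $w,\omega$ to be independent standard Wiener processes. Probabilistic terms below refer to this classical model, which serves only to compute (8).

Since $A$ is Hurwitz and the plant transfer function has full row rank on the imaginary axis, the Riccati equation

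$$
A\Pi+\Pi A^{\mathrm T}+BB^{\mathrm T}=KK^{\mathrm T},\qquad K:=\Pi C^{\mathrm T}+BD^{\mathrm T},
\tag{9}
$$

has a unique symmetric solution with $A-KC$ Hurwitz [15]. The Kalman estimate satisfies $\mathrm d\hat x=A\hat x\,\mathrm dt+K\,\mathrm d\nu$, where the innovation $\mathrm d\nu=\mathrm dy-C\hat x\,\mathrm dt$ is a standard Wiener increment. Its covariance $\hat P=P_{11}-\Pi$ solves $A\hat P+\hat PA^{\mathrm T}+KK^{\mathrm T}=0$. The error $x-\hat x$ is independent of $\omega$ and of the past of $y$, so that every filter satisfies

$$
2\mathcal E=\operatorname{Tr}(F\Pi F^{\mathrm T})+\mathbf E|F\hat x-Gc\xi|^2 .
\tag{10}
$$

For a subspace $V\subset\mathbb R^r$, let $R_V$ be the orthogonal projector onto $GV$, and put

$$
f(V):=\operatorname{Tr}(R_VF\hat PF^{\mathrm T}).
$$

By (10), the least cost without the PR constraints is $\mathcal E_{\mathrm K}:=\mathcal E_0-\frac12f(\mathbb R^r)$. When $\mathcal E_{\mathrm K}<\mathcal E_0$, we define the *efficiency* of a filter, and its supremum, by

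$$
\rho:=\frac{\mathcal E_0-\mathcal E}{\mathcal E_0-\mathcal E_{\mathrm K}},\qquad
\rho_{q,k}:=\frac{\mathcal E_0-\mathcal E_{q,k}}{\mathcal E_0-\mathcal E_{\mathrm K}} .
$$

The transfer functions from $\nu$ to $F\hat x$ and to $y$ are

$$
T:=F(i\lambda I-A)^{-1}K,\qquad \Psi:=I+C(i\lambda I-A)^{-1}K .
$$

Put $X:=G\Phi\Psi$ and $Y:=G\Upsilon$. Then (10), the Plancherel theorem and evenness in $\lambda$ give

$$
\mathcal E_0-\mathcal E=\frac1{2\pi}\int_0^\infty\varphi\,\mathrm d\lambda,\qquad
\varphi:=\|T\|^2-\|T-X\|^2-\|Y\|^2 .
\tag{11}
$$

## IV. Reduction of the Number of Noise Channels

A *generalized filter* satisfies all the requirements on a PR filter, except that $\Theta_2$ may be singular. Its cost is defined by (8). Systems with singular commutation matrices are realized in [2] by adding variables. The following lemma shows that, for the purpose of minimizing the cost, no variables need be added.

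**Lemma 1.** *Every generalized filter is a limit of PR filters with the same $q$ and $k$. In particular, its cost is at least $\mathcal E_{q,k}$.* $\square$

The proof is given in Appendix A. Since a generalized filter can be padded with decoupled stable variables and unused channels, $\mathcal E_{q,k}$ is nonincreasing in $q$ and $k$.

The next lemma removes channels. It replaces the noise part of the filter with its innovations form for the complex Ito matrix.

**Lemma 2.** *Consider a generalized filter with any number of auxiliary channels. Suppose the range of $c$ lies in a $J$-invariant subspace $V\subset\mathbb R^r$ of dimension $2k$. Then there is a generalized filter with $k$ auxiliary channels and the same $a,c,e$, whose covariance matrix in (8) satisfies $P'\preceq P$.* $\square$

The proof is given in Appendix B.

**Theorem 1.** *For every plant, all weights and every even $q$,*

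$$
\mathcal E_{q,k}=\mathcal E_{q,r/2}\qquad\text{for all }k\ge r/2 .
$$

*Proof.* Lemma 2 with $V=\mathbb R^r$, followed by Lemma 1, gives $\mathcal E_{q,h}\le\mathcal E_{q,k}$. The reverse inequality is monotonicity in $k$. $\blacksquare$

The noise dimension in the CQF problem can therefore be fixed at $m_2=2r$, regardless of $n$, $p$ and $q$.

## V. A Filter with Guaranteed Efficiency

When $k<h$, Lemma 2 calls for a $J$-invariant subspace which carries its share of the signal. The function $f$ uses projections in the metric $G^{\mathrm T}G$, in which $J$ need not be orthogonal, so $f$ need not be additive over a decomposition into invariant planes. A suitable subspace nevertheless exists.

**Lemma 3.** *For every integer $0\le k\le h$, there is a $J$-invariant subspace $V\subset\mathbb R^r$ of dimension $2k$ such that $f(V)\ge\frac khf(\mathbb R^r)$.* $\square$

The proof is given in Appendix C.

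**Theorem 2.** *For every plant and all weights with $\mathcal E_{\mathrm K}<\mathcal E_0$, every $k\ge0$ and every even $q\ge2n$,*

$$
\rho_{q,k}\ge\min(k/r,\,1/2).
$$

*Proof.* By monotonicity, it suffices to take $q=2n$ and $k\le h$. Let $V$ be given by Lemma 3.

We first use $m_1/2$ auxiliary channels. Choose an orthogonal matrix $O$ with $O\mathbf J_{m_1/2}O^{\mathrm T}=-J_1$. The filter contains a copy of the plant with reversed commutators and applies the Kalman filter to the sum of the two outputs:

$$
\begin{aligned}
\mathrm d\xi_1&=A\xi_1\,\mathrm dt+BO\,\mathrm d\omega_1,\\
\mathrm d\xi_2&=(A-KC)\xi_2\,\mathrm dt+K(\mathrm dy+C\xi_1\,\mathrm dt+DO\,\mathrm d\omega_1).
\end{aligned}
$$

Its state matrix is Hurwitz, and $b_0=0$. Put $\Theta_2:=\operatorname{diag}(-\Theta_1,0)$ and define $c$ by $Gc=[\,0\ \ \frac12R_VF\,]$. The range of $c$ lies in $V$. Both terms in (6) vanish. The blocks $(1,1)$, $(1,2)$ and $(2,2)$ of the left-hand side of (5) are

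$$
-(A\Theta_1+\Theta_1A^{\mathrm T}+BJ_1B^{\mathrm T}),\qquad
-(\Theta_1C^{\mathrm T}+BJ_1D^{\mathrm T})K^{\mathrm T},\qquad
K\Delta K^{\mathrm T}-K\Delta K^{\mathrm T},
$$

and they vanish by (3). Hence, this is a generalized filter.

In the classical model, $\xi_2=\hat x+\hat x'$, where $\hat x'$ is independent of the plant and has covariance $\hat P$. Thus, $\mathbf E(x\xi_2^{\mathrm T})=\hat P$ and $\mathbf E(\xi_2\xi_2^{\mathrm T})=2\hat P$, whence

$$
\mathcal E_0-\mathcal E=\tfrac12f(V)-\tfrac14f(V)\ \ge\ \frac{k}{4h}f(\mathbb R^r)=\frac kr(\mathcal E_0-\mathcal E_{\mathrm K}).
$$

Lemma 2 reduces the number of auxiliary channels to $k$ without increasing the cost, and Lemma 1 completes the proof. $\blacksquare$

## VI. Plants with a Noisy Image Band

We now construct plants for which Theorem 2 is asymptotically exact. They consist of two groups of $h$ cavities with opposite detunings. The first group carries the variables to be estimated and radiates into one sideband of the output. The second fills the opposite sideband with noise, which prevents the filter from using it as an idler.

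For $\alpha,\beta>0$, let $n=2r$, $p=r$ and

$$
\Lambda:=\operatorname{diag}(\alpha I_r,\beta I_r),\qquad C:=[\,I_r\ \ I_r\,],\qquad
\Sigma:=(2\Lambda+\Lambda C^{\mathrm T}C\Lambda)^{1/2}.
$$

The other matrices of the plant are

$$
\begin{gathered}
A:=\operatorname{diag}(-I_r-\beta^2J,\ -I_r+\beta^2J),\qquad \Theta_1:=\operatorname{diag}(J,J),\\
B:=\left[\ \begin{matrix}-I_r&-I_r\\-I_r&I_r\end{matrix}\quad\Sigma\quad 0_{2r\times2r}\ \right],\qquad
D:=[\,I_r\ \ 0_{r\times 5r}\,],\qquad J_1:=\operatorname{diag}(J,J,\mathbf J_{2r}).
\end{gathered}
\tag{12}
$$

The block $[\,\Sigma\ \ 0\,]$ contributes nothing to $BJ_1B^{\mathrm T}$. Hence,

$$
BJ_1B^{\mathrm T}=2\Theta_1=-(A\Theta_1+\Theta_1A^{\mathrm T}),\qquad BJ_1D^{\mathrm T}=-\Theta_1C^{\mathrm T},
$$

so that the plant is PR, with $\Delta=J$.

Since $BB^{\mathrm T}=2I+\Sigma^2$, equation (9) is solved by $\Pi=I+\Lambda$, with $K=\Lambda C^{\mathrm T}$. This solution is stabilizing because

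$$
(A-KC)\Lambda+\Lambda(A-KC)^{\mathrm T}=-2\Lambda-2KK^{\mathrm T}\prec0 .
\tag{13}
$$

The first diagonal block of $\hat P$ is $\frac12\alpha^2I_r$. We take $s=r$ and $F=[\,F_1\ \ 0\,]$, with one of two choices of weights:

$$
\begin{aligned}
&\text{(I)}&F_1&=\operatorname{diag}(I_h,0),&G&=\operatorname{diag}(\beta^{-1}I_h,\ \beta I_h);\\
&\text{(II)}&F_1&=I_r,&G&=\beta^{-1/2}I_r .
\end{aligned}
$$

In both cases,

$$
\mathcal E_{\mathrm K}=\tfrac12(1+\alpha)\|F_1\|^2,\qquad
\mathcal E_0-\mathcal E_{\mathrm K}=\tfrac14\alpha^2\|F_1\|^2 .
\tag{14}
$$

**Lemma 4.** *Fix $\alpha>0$ and $0\le k\le h$, and let $\theta:=(1+(1+\alpha)^{-2})^{-1}$. Put $\kappa:=k/h$ in case (I) and $\kappa:=(h+k)/(2h)$ in case (II). Then the plants (12) satisfy*

$$
\limsup_{\beta\to\infty}\ \sup_q\rho_{q,k}\le\theta\kappa . \qquad\square
$$

The proof is given in Appendix D. It uses only the pointwise identity (7), which is why the bound is uniform in the filter order.

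**Theorem 3.** *For every even $r\ge2$ and every $\varepsilon>0$, there are a plant of order $2r$ and weights, with $G$ diagonal and $\mathcal E_{\mathrm K}<\mathcal E_0$, such that*

$$
\rho_{q,k}\le\min(k/r,\,1/2)+\varepsilon\qquad\text{for all even }q\text{ and all }k\ge0 .
$$

*Consequently, (1) holds for every $r$ and $k$, with the infimum taken over plants and weights such that $\mathcal E_{\mathrm K}<\mathcal E_0$.*

*Proof.* Use case (I), with $\alpha$ so small that $\theta\le(1+\varepsilon)/2$. By Lemma 4, one sufficiently large $\beta$ gives the inequality for $k=0,\dots,h$. Theorem 1 extends it to $k>h$. Together with Theorem 2, this proves (1). $\blacksquare$

Theorem 3 uses a weak signal. For a strong signal, a shortage of channels costs an unbounded factor in the error itself.

**Theorem 4.** *For every even $r\ge2$ and every $\varepsilon>0$, there are a plant of order $n=2r$ and weights, with $G=I_r$ and $\mathcal E_0>0$, such that*

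$$
\mathcal E_{n,r/2}\le\varepsilon\,\mathcal E_0,\qquad\text{whereas}\qquad
\mathcal E_{q,k}\ge\Big(\frac12-\frac kr\Big)\mathcal E_0\quad\text{for all even }q\text{ and all }k<r/2 .
$$

*Proof.* Use case (II) with $\alpha=3/\varepsilon$. Multiplying both weights by $\sqrt\beta$ gives $G=I_r$ and leaves all cost ratios unchanged.

Since $\theta<1$, Lemma 4 provides a $\beta$ such that $\rho_{q,k}\le\frac12+\frac kr$ for all $q$ and all $k<h$. As $\mathcal E_{\mathrm K}\ge0$, the lower bound follows.

For the upper bound, take the generalized filter with $h$ auxiliary channels given by

$$
a=A-KC,\quad e=K,\quad b_0=0,\quad b_1=K\operatorname{diag}(I_h,-I_h),\quad c=G^{-1}F,\quad\Theta_2=0 .
$$

Its state is the sum of $\hat x$ and an independent vector whose covariance $Z$ solves $aZ+Za^{\mathrm T}+KK^{\mathrm T}=0$. Comparison with (13) gives $Z\preceq\Lambda/2$. By Lemma 1 and (14),

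$$
\frac{\mathcal E_{n,h}}{\mathcal E_0}\le\frac{2+3\alpha}{2+2\alpha+\alpha^2}\le\frac3\alpha=\varepsilon . \qquad\blacksquare
$$

In particular, the number $r/2$ in Theorem 1 cannot be lowered, even at the price of an arbitrary increase in order and a constant factor in cost.

The worst case in (1) includes the choice of $G$. If $G=I_r$ is imposed, then Theorem 2 and case (II) of Lemma 4, with $\alpha\to0$, place the guaranteed efficiency for $k\le r/2$ between $k/r$ and $\frac14+\frac k{2r}$. These bounds coincide at $k=r/2$. We do not determine this restricted value for smaller $k$, nor whether the order $2n$ in Theorem 2 is minimal.

## VII. Implications for the Conditions of Stationarity

Let $Q_{22}$ solve $a^{\mathrm T}Q_{22}+Q_{22}a+c^{\mathrm T}G^{\mathrm T}Gc=0$. By [1, Theorem 1], a stationary point of the CQF problem satisfies, among other equations,

$$
Q_{22}b=\Xi bJ_2+\Gamma dJ_2,
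\tag{15}
$$

where $\Xi$ and $\Gamma$ are the Lagrange multipliers for (5) and (6). When $Q_{22}\succ0$, put $N:=Q_{22}^{-1}\Xi$. In [1, Sections VII, VIII], the spectral radius condition $\mathbf r(N)<1$ ensures that the stationarity equations can be solved for $a,b,e$, and an iterative algorithm is outlined under this condition.

**Theorem 5.** *Suppose a PR filter of order $q$, with any number of auxiliary channels, satisfies (15) with $Q_{22}\succ0$. Let $\ell:=\dim\ker(N-iI)$. Then its cost is at least $\mathcal E_{q,\ell}$. If $\mathbf r(N)<1$, then $\ell=0$ and $b_1=0$.*

*Proof.* The auxiliary columns of (15) read $b_1=Nb_1\mathbf J_k$. Multiplication by $u_k$ gives $Nb_1u_k=ib_1u_k$. Hence, the matrix

$$
b_1(I+i\mathbf J_k)b_1^{\mathrm T}=(b_1u_k)(b_1u_k)^*
$$

has rank at most $\ell$. It therefore equals $(b_1'u_\ell)(b_1'u_\ell)^*$ for some real matrix $b_1'$ with $2\ell$ columns. Equations (5), (6), (8) depend on $b_1$ only through this matrix, so replacing $b_1$ with $b_1'$ preserves the PR property and the cost. If $\mathbf r(N)<1$, then $i$ is not an eigenvalue of $N$, so that $b_1u_k=0$ and $b_1=0$. $\blacksquare$

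For the plant of Theorem 3, every such stationary point has efficiency at most $\ell/r+\varepsilon$. In particular, those with $\mathbf r(N)<1$ have efficiency at most $\varepsilon$, although $\rho_{2n,r/2}\ge1/2$. For the plant of Theorem 4, they have cost at least $\mathcal E_0/2$, although $\mathcal E_{n,r/2}\le\varepsilon\mathcal E_0$. Thus, a method which seeks stationary points with $Q_{22}\succ0$ can have a uniform performance guarantee only if it allows $N$ to have the eigenvalues $\pm i$.

## Appendix

### A. Proof of Lemma 1

Equation (6) is equivalent to $b_0=\Theta_2c^{\mathrm T}J$, in which case $b_0Jb_0^{\mathrm T}=-\Theta_2c^{\mathrm T}Jc\Theta_2$. In terms of $\hat a:=a-\frac12\Theta_2c^{\mathrm T}Jc$, equation (5) becomes

$$
\hat a\Theta_2+\Theta_2\hat a^{\mathrm T}+M=0,\qquad M:=e\Delta e^{\mathrm T}+b_1\mathbf J_kb_1^{\mathrm T}.
\tag{A1}
$$

Keep $c$ and $b_1$ fixed. The matrices $a,b_0$ depend continuously on $\hat a,\Theta_2$, and the Hurwitz property is open. By induction, it suffices to show that a solution of (A1) with singular $\Theta_2$ has arbitrarily close solutions in which $\Theta_2$ has larger rank.

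Choose coordinates in which $\Theta_2=\operatorname{diag}(\vartheta,0)$, with $\vartheta$ nonsingular or empty. Since $q$ is even, the zero block has order $j\ge2$. For a commutation matrix $\operatorname{diag}(\vartheta,\vartheta')$, equation (A1) reads

$$
\begin{aligned}
\hat a_{11}\vartheta+\vartheta\hat a_{11}^{\mathrm T}+M_{11}&=0,\\
\hat a_{21}\vartheta+\vartheta'\hat a_{12}^{\mathrm T}+M_{21}&=0,\\
\hat a_{22}\vartheta'+\vartheta'\hat a_{22}^{\mathrm T}+M_{22}&=0 .
\end{aligned}
$$

At the given solution, $\vartheta'=0$ and $M_{22}=0$, and $\hat a_{22}$ is unconstrained. Shift $\hat a_{22}$ by a small multiple of the identity so that its Lyapunov operator is invertible.

The block $M_{22}$ is a nonconstant polynomial in the last $j$ rows of $e$, because $\Delta\ne0$ and $j\ge2$. An arbitrarily small change of these rows therefore makes $M_{22}\ne0$, while leaving $M_{11}$ unchanged. The third equation then has a unique solution $\vartheta'$, which is antisymmetric, nonzero and arbitrarily small. The second equation is restored by a small change of $\hat a_{21}$, since $\vartheta$ is invertible. This increases the rank, as required. The assertion on the cost follows from continuity of (8). $\blacksquare$

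### B. Proof of Lemma 2

Consider the Hermitian matrix

$$
\mathcal M=\begin{bmatrix}\mathcal M_{11}&\mathcal M_{12}\\ \mathcal M_{12}^*&\mathcal M_{22}\end{bmatrix}
:=\begin{bmatrix}b\\d\end{bmatrix}(I+iJ_2)\begin{bmatrix}b\\d\end{bmatrix}^{\mathrm T}\succeq0 .
$$

Here, $\mathcal M_{12}=b_0u_hu_h^*$ and $\mathcal M_{22}=u_hu_h^*$. The matrix $b$ enters (5), (6), (8) only through $\operatorname{Im}\mathcal M_{11}$, $\operatorname{Im}\mathcal M_{12}$ and $\operatorname{Re}\mathcal M_{11}$, respectively. For Hermitian $Z$, put

$$
\mathcal M(Z):=\mathcal M+\begin{bmatrix}aZ+Za^{\mathrm T}&Zc^{\mathrm T}\\cZ&0\end{bmatrix}.
$$

We first find $Z\succeq0$ such that

$$
\mathcal M(Z)\succeq0,\qquad\operatorname{rank}\mathcal M(Z)\le h+k .
\tag{B1}
$$

The complexification $V_{\mathbb C}$ is invariant under $J$ and under conjugation, so it meets each of the two eigenspaces of $J$ in dimension $k$. One of these eigenspaces is the range of $u_h$. Hence, $V_{\mathbb C}+\operatorname{ran}u_h$ has dimension $h+k$. Let the columns of $E$ be an orthonormal basis of this subspace. The projector $EE^*$ fixes the columns of $c$, $\mathcal M_{12}^*$ and $\mathcal M_{22}$.

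For $\delta>0$, put

$$
\tilde c:=E^*c,\qquad S:=\mathcal M_{12}E,\qquad R_\delta:=E^*\mathcal M_{22}E+\delta I,
$$

and consider the filtering Riccati equation

$$
aZ+Za^{\mathrm T}+\mathcal M_{11}=(Z\tilde c^*+S)R_\delta^{-1}(Z\tilde c^*+S)^* .
\tag{B2}
$$

We use the standard fact [15], valid over $\mathbb C$, that such an equation has a solution $Z_\delta\succeq0$ whenever $a$ is Hurwitz, $R_\delta\succ0$ and $\left[\begin{smallmatrix}\mathcal M_{11}&S\\S^*&R_\delta\end{smallmatrix}\right]\succeq0$. All three conditions hold here. Since the right-hand side of (B2) is positive semi-definite,

$$
0\preceq Z_\delta\preceq\int_0^\infty \mathrm e^{at}\mathcal M_{11}\mathrm e^{a^{\mathrm T}t}\,\mathrm dt .
$$

Furthermore,

$$
\mathcal M(Z_\delta)+\begin{bmatrix}0&0\\0&\delta EE^*\end{bmatrix}
=\begin{bmatrix}I&0\\0&E\end{bmatrix}
\begin{bmatrix}aZ_\delta+Z_\delta a^{\mathrm T}+\mathcal M_{11}&Z_\delta\tilde c^*+S\\ \tilde cZ_\delta+S^*&R_\delta\end{bmatrix}
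\begin{bmatrix}I&0\\0&E\end{bmatrix}^* .
$$

By (B2), the Schur complement of $R_\delta$ in the middle factor is zero. This factor is therefore positive semi-definite of rank $h+k$. Any limit point $Z$ of the bounded family $Z_\delta$, as $\delta\to0$, satisfies (B1).

Now write

$$
\mathcal M(Z)=\begin{bmatrix}L_1\\L_2\end{bmatrix}\begin{bmatrix}L_1\\L_2\end{bmatrix}^*
$$

with $h+k$ columns. Since $L_2L_2^*=u_hu_h^*$, right multiplication by a unitary matrix makes $L_2=[\,u_h\ \ 0\,]$. The real and imaginary parts of $L_1$ determine a real matrix $b'$ with $b'\operatorname{diag}(u_h,u_k)=L_1$. Thus, $\mathcal M(Z)$ is the matrix $\mathcal M$ of a filter with noise gain $b'$ and $k$ auxiliary channels.

Taking imaginary parts in the definition of $\mathcal M(Z)$ shows that this filter satisfies (5), (6) with $\Theta_2':=\Theta_2-\operatorname{Im}Z$. Taking real parts gives

$$
b'b'^{\mathrm T}=bb^{\mathrm T}+a\operatorname{Re}Z+(\operatorname{Re}Z)a^{\mathrm T}.
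$$

Hence, the new solution of (8) is $P'=P-\operatorname{diag}(0,\operatorname{Re}Z)$. Since $Z\succeq0$ implies $\operatorname{Re}Z\succeq0$, we have $P'\preceq P$. $\blacksquare$

### C. Proof of Lemma 3

Identify the range of $G$ isometrically with $\mathbb R^r$, so that $G$ is square and invertible. Let $W$ be the compression of $F\hat PF^{\mathrm T}$ to this space, with eigenvalues $\sigma_1\ge\dots\ge\sigma_r$. Let $S_j$ be the span of the first $j$ vectors of a corresponding orthonormal eigenbasis. With $\tilde J:=GJG^{-1}$, we need a $\tilde J$-invariant subspace of dimension $2k$ on which the compression of $W$ has trace at least $\frac kh\operatorname{Tr}W$.

Suppose first that

$$
S_j\cap\tilde JS_{r-j}=\{0\},\qquad j=0,\dots,r .
\tag{C1}
$$

For $1\le j\le h$, a dimension count gives a nonzero vector $v_j\in S_j\cap\tilde JS_{r+1-j}$. Put $v_{r+1-j}:=\tilde Jv_j$. Since $\tilde J^2=-I$, the inclusion $v_j\in S_j\cap\tilde JS_{r+1-j}$ now holds for all $1\le j\le r$. By (C1), $v_j\notin S_{j-1}$, so these vectors are linearly independent.

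Among the $h$ pairs $\{j,r+1-j\}$, select the $k$ with the largest sums $\sigma_j+\sigma_{r+1-j}$. The corresponding $2k$ vectors span a $\tilde J$-invariant subspace. Orthonormalize them in increasing order of the index. The vector obtained from $v_j$ remains in $S_j$, so its Rayleigh quotient for $W$ is at least $\sigma_j$. The trace on this subspace is therefore at least the sum of the selected eigenvalues, which is at least $\frac kh\operatorname{Tr}W$.

For fixed $W$, condition (C1) says that finitely many rational functions of $G$ do not vanish. It holds when $\tilde J$ maps the $j$th eigenvector to plus or minus the $(r+1-j)$th, with signs chosen so that $\tilde J^2=-I$. Such a matrix is similar to $J$. Hence, (C1) holds for a dense set of invertible $G$. The general case follows by a limit, because the $J$-invariant subspaces $V$ of dimension $2k$ form a compact set and the projector onto $GV$ is continuous in $(G,V)$. $\blacksquare$

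### D. Proof of Lemma 4

Take any sequence $\beta\to\infty$ and, for each of its terms, any PR filter with $k$ auxiliary channels and any order. It suffices to prove that $\limsup\rho\le\theta\kappa$.

*Reduction to one frequency.* Let $U_+:=u_h/\sqrt2$ and $U_-:=\overline{U_+}$. The matrix $[\,U_+\ \ U_-\,]$ is unitary, and $iJ=U_+U_+^*-U_-U_-^*$. Write $\lambda=\beta^2+\tau$ and

$$
z:=\frac1{1+i\tau},\qquad z':=\frac1{1+i(\tau+2\beta^2)} .
$$

From (12) and $JU_\pm=\mp iU_\pm$, we obtain

$$
TU_+=\alpha zF_1U_+=:T_+,\qquad TU_-=\alpha z'F_1U_-,\qquad \Psi U_\pm=\psi_\pm U_\pm,
$$

where $\psi_+=1+\alpha z+\beta z'$ and $\psi_-=1+\alpha z'+\beta z$. For fixed $\tau$, the matrix $T_+$ does not depend on $\beta$, and

$$
TU_-\to0,\qquad \psi_+\to\psi:=1+\alpha z,\qquad \psi_-/\beta\to z,
\tag{D1}
$$

with $1\le|\psi|\le1+\alpha$.

Since $F_1$ is real, $\|F_1U_\pm\|^2=\|F_1\|^2/2$. By (14),

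$$
\frac1{2\pi}\int_{\mathbb R}\|T_+\|^2\,\mathrm d\tau=\mathcal E_0-\mathcal E_{\mathrm K}.
$$

For $\lambda\ge0$, we have $|z'|\le|z|$, and hence $\varphi\le\|T\|^2\le2\|T_+\|^2$. This is an integrable upper bound which does not depend on $\beta$. By (11) and Fatou's lemma, it suffices to prove that, for each fixed $\tau$,

$$
\limsup\varphi\le\theta\kappa\|T_+\|^2 .
\tag{D2}
$$

Fix $\tau$. We may assume that the upper limit is positive, and pass to a subsequence along which $\varphi$ is positive and converges to it. Then $\|X\|\le2\|T\|$ and $\|Y\|\le\|T\|$. Along a further subsequence, $XU_+\to X_+$ and $Y\to Y_\infty$ for some matrices $X_+$, $Y_\infty$. Since $\varphi=2\operatorname{Re}\langle T,X\rangle-\|X\|^2-\|Y\|^2$,

$$
\lim\varphi\le2|\langle T_+,X_+\rangle|-\|X_+\|^2-\|Y_\infty\|^2 .
$$

In each of the two cases, we will find $t\ge0$ such that

$$
|\langle T_+,X_+\rangle|\le\sqrt\kappa\,\|T_+\|\,t,\qquad \|X_+\|\ge t,\qquad \|Y_\infty\|\ge t/|\psi| .
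\tag{D3}
$$

This gives $\lim\varphi\le2\sqrt\kappa\|T_+\|t-t^2/\theta\le\theta\kappa\|T_+\|^2$, which is (D2).

Multiplying (7) by $i$, and by $G$ on both sides, gives

$$
G\Phi(iJ)\Phi^*G^{\mathrm T}+(Gd+Y)(iJ_2)(Gd+Y)^*=G(iJ)G^{\mathrm T}.
\tag{D4}
$$

As $G\Phi U_\pm=XU_\pm/\psi_\pm$, the first term converges to $|\psi|^{-2}X_+X_+^*$ by (D1).

*Case (I).* Here, $GJG^{\mathrm T}=J$. Split $Y=[\,Y_0\ \ Y_1\,]$ in the same way as $b$, and partition $M:=G+Y_0$ into $h\times h$ blocks. The matrices $M_{11}$, $M_{12}$, $M_{21}$ and $M_{22}-\beta I$ are bounded. By (D4), $MJM^*$ is also bounded. Its first block row is

$$
[\,M_{11}M_{12}^*-M_{12}M_{11}^*\qquad M_{11}M_{22}^*-M_{12}M_{21}^*\,].
$$

Boundedness of the second block implies that $\beta M_{11}$ is bounded. Hence, $M_{11}\to0$, and the first block tends to zero.

Let $X^\circ$ and $Y^\circ$ consist of the first $h$ rows of $X_+$ and of $\lim Y_1$, respectively. In the limit, the $(1,1)$ block of (D4) gives

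$$
|\psi|^{-2}X^\circ X^{\circ*}=-Y^\circ(i\mathbf J_k)Y^{\circ*}\ \preceq\ Y^\circ\,\frac{I-i\mathbf J_k}2\,Y^{\circ*}.
$$

The matrix $(I-i\mathbf J_k)/2$ is an orthogonal projector of rank $k$. Therefore, $\operatorname{rank}X^\circ\le k$ and $\|Y_\infty\|\ge\|X^\circ\|/|\psi|$. Since $T_+=\frac{\alpha z}{\sqrt2}\left[\begin{smallmatrix}I_h\\0\end{smallmatrix}\right]$ and $|\operatorname{Tr}X^\circ|\le\sqrt k\,\|X^\circ\|$,

$$
|\langle T_+,X_+\rangle|=\frac{\|T_+\|}{\sqrt h}\,|\operatorname{Tr}X^\circ|\le\sqrt{k/h}\ \|T_+\|\,\|X^\circ\| .
$$

Thus, (D3) holds with $t=\|X^\circ\|$.

*Case (II).* Here, $G\to0$, and (D4) gives $|\psi|^{-2}X_+X_+^*=-Y_\infty(iJ_2)Y_\infty^*$. Taking traces yields $\|Y_\infty\|\ge\|X_+\|/|\psi|$.

The matrix $I-iJ_2$ has rank $h+k$. For each filter in the sequence, we can therefore choose an $r\times(h-k)$ matrix $E$ with orthonormal columns (empty if $k=h$) such that

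$$
(I-iJ_2)(d+\Upsilon)^*E=0 .
$$

Then $E^*(d+\Upsilon)(iJ_2)(d+\Upsilon)^*E\succeq0$, and (7) implies

$$
\|E^*\Phi U_+\|^2\le\operatorname{Tr}(E^*iJE)+\|E^*\Phi U_-\|^2 .
\tag{D5}
$$

By (D1), $\Phi U_-=\sqrt\beta\,XU_-/\psi_-\to0$. Pass to a subsequence along which $E\to E_\infty$. Inequality (D5) shows that $\operatorname{Tr}(E_\infty^*iJE_\infty)\ge0$ and that $E^*\Phi U_+$ is bounded. Consequently,

$$
E_\infty^*X_+=\lim\beta^{-1/2}\psi_+E^*\Phi U_+=0,\qquad
\|E_\infty^*U_+\|^2=\tfrac12\operatorname{Tr}\big(E_\infty^*(I+iJ)E_\infty\big)\ge\frac{h-k}2 .
$$

Since $T_+=\alpha zU_+$ and $\|U_+\|^2=h$, it follows that

$$
|\langle T_+,X_+\rangle|=|\langle(I-E_\infty E_\infty^*)T_+,X_+\rangle|\le\sqrt{\frac{h+k}{2h}}\ \|T_+\|\,\|X_+\| .
$$

Thus, (D3) holds with $t=\|X_+\|$. $\blacksquare$
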